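# A proximal method with logarithmic barrier for infinitely many linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We apply the regularized logarithmic barrier of Attouch and Teboulle to all the linear inequalities valid on a closed convex set $C\subset\mathbb R^n$ with nonempty interior, weighting them by a finite measure. We ask whether the measure can be chosen so that the proximal method remains interior. This is possible for every such $C$ if and only if $n\le3$. For a semialgebraic $C$ of any dimension, it is possible if and only if the extreme points of its polar form a set of dimension at most two. In both positive cases the measure can be chosen so that the whole proximal sequence converges for every solvable variational inequality whose operator is maximal monotone and has a domain meeting the interior of $C$. The regularization coefficients need only be bounded away from zero, and neither paramonotonicity nor the cut property is required. The convergence theorem also covers the original method on the orthant.

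## 1 Introduction

Let $C\subset\mathbb R^n$ be closed and convex, and let $T:\mathbb R^n\to\mathcal P(\mathbb R^n)$. A point $x^*\in C$ solves the *variational inequality problem* $\mathrm{VIP}(T,C)$ if some $v^*\in T(x^*)$ satisfies $\langle v^*,x-x^*\rangle\ge0$ for all $x\in C$. The case $C=\mathbb R^n_+$ is the nonlinear complementarity problem.

Interior versions of the proximal point method [20] compute $y^k$ from

$$0\in\lambda_kT(y^k)+d'(y^k,y^{k-1}),\tag{1}$$

where $\lambda_k\ge\bar\lambda>0$ and $d'$ is the gradient of a distance-like function in its first argument. If $d'$ diverges at the boundary of $C$, the constraints disappear from the subproblems.

The logarithmic-quadratic method [3] converges on polyhedra for general maximal monotone operators. For curved sets, the analyses of Bregman methods in [11] and [14] require more, such as paramonotonicity, the cut property, or a boundary without segments. Moreover, a continuous Legendre kernel on a compact set can satisfy the classical Bregman assumptions only if the set is a polytope [18].

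Attouch and Teboulle [2] introduced on $\mathbb R^n_+$ the function

$$d(y,z)=\frac\nu2\|y-z\|^2+\mu\sum_{j=1}^nz_j\varphi(y_j/z_j),\qquad\varphi(t)=t-\ln t-1.\tag{2}$$

Gárciga Otero and Iusem [10] studied (1)–(2) for maximal monotone $T$. They proved convergence under the cut property, and showed that without it the cluster points of an averaged, or ergodic, sequence are solutions. They left open the convergence of both sequences in general.

Their basic estimate treats each constraint $y_j\ge0$ separately, so it survives integration over any family of linear inequalities. Every closed convex set is described by such a family. Furthermore, each summand in (2) is homogeneous of degree one, so rescaling an inequality merely changes its weight. This suggests the following question: *for which convex sets can the inequalities be weighted so that the method stays interior?* With infinitely many constraints, an active one may carry no weight, and the neighbouring constraints must then repel the iterate.

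We prove the following results for sets with nonempty interior.

a) Suitable weights exist for every closed convex set in dimension $n\le3$ (Theorem 4.3). For $n\ge4$ they exist for no convex body with $C^{1,1}$ boundary (Theorem 4.4).

b) For a semialgebraic set, they exist exactly when its extreme valid inequalities form a family of dimension at most two (Theorem 4.6). Proposition 4.1 gives an exact, though less explicit, criterion for arbitrary sets.

c) In the positive cases of (a) and (b), the weights can be chosen so that the whole proximal sequence converges to a solution. We assume only that $T$ is maximal monotone, that its domain meets $\operatorname{int}C$, and that solutions exist (Theorem 5.3). The theorem includes (2), and so settles the convergence of both sequences of [10].

d) In any dimension, a variant built from curved constraints works on compact sets given by finitely many convex $C^{1,\alpha}$ inequalities with a Slater point, provided $\alpha>1/2$ (Theorem 6.1).

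Several ingredients have precedents. Integrated logarithmic barriers occur in semi-infinite programming [21]. The special role of index sets of dimension at most two is known in maximum entropy estimation, for a prescribed smooth family and measure [6], [13]. Here the positive result in (a) needs no smoothness, and the negative results exclude every choice of family and finite measure. Lemma 2.4 is a continuous form of Dudley's polyhedral approximation [8].

The closest convergence result we know for an entropic method is that of Orabona [17]. It concerns optimistic multiplicative weights for smooth convex-concave saddle-point problems, and it also rests on excluding cluster points which violate an optimality inequality at the boundary. Theorem 5.3 has to handle set-valued operators and continua of active constraints.

## 2 Preliminaries

Throughout, $C\ne\mathbb R^n$ is closed and convex and, after a translation, $0\in\operatorname{int}C$. We write $B_R$ for the closed ball of radius $R$ about the origin. The letters $K,c$ denote positive constants which may change from line to line.

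The polar set $C^\circ=\{a:\langle a,x\rangle\le1\ \forall x\in C\}$ is compact and convex. For $a\in C^\circ$ and $x\in C$, put

$$\ell_a(x)=1-\langle a,x\rangle,\qquad F(x)=\{a\in C^\circ:\ell_a(x)=0\}.$$

Then $x\in\partial C$ if and only if $F(x)\neq\emptyset$. Every nonzero affine function which is nonnegative on $C$ is a positive multiple of some $\ell_a$. We therefore represent the weights by a finite Borel measure $m\ge0$ on $C^\circ$.

**Definition 2.1.** The *potential* of $m$ is $U_m(x)=\int\ell_a(x)^{-1}\,dm(a)$, for $x\in C$. The measure is *penalizing* if $U_m=+\infty$ on $\partial C$.

For example, let $C$ be the unit ball and $m$ the uniform probability on the sphere. For $n=2,3,4$ and $t=\|x\|$, the potential equals, respectively,

$$\frac1{\sqrt{1-t^2}},\qquad\frac1{2t}\ln\frac{1+t}{1-t},\qquad\frac2{1+\sqrt{1-t^2}}.$$

Only the first two diverge at $t=1$.

**Definition 2.2.** The measure $m$ is *regular* if it is a finite sum of nonzero measures $m_i$ with the following property. Put $s_i(y)=\int\ell_a(y)\,dm_i(a)$. For every bounded $B\subset\operatorname{int}C$, the functions
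$$a\mapsto\ln\big(\ell_a(y)/s_i(y)\big),\qquad y\in B,$$
are uniformly $m_i$-integrable.

Finitely supported measures are regular, as one sees by taking the atoms as the $m_i$.

Let $G_C=\{(x,v):x\in C,\ v\in T(x)\}$. We will use the following known results.

**Proposition 2.3.**

i) *If $T_1,T_2$ are maximal monotone and $D(T_1)\cap\operatorname{int}D(T_2)\neq\emptyset$, then $T_1+T_2$ is maximal monotone. In particular, let $T$ be maximal monotone with $D(T)\cap\operatorname{int}C\neq\emptyset$. Then any $\bar y\in C$ such that $\langle v,\bar y-x\rangle\le0$ for all $(x,v)\in G_C$ solves $\mathrm{VIP}(T,C)$.*

ii) *A Borel set of Hausdorff dimension greater than two carries a probability measure $\varrho$ with $\sup_b\int\|a-b\|^{-2}d\varrho(a)<\infty$.*

iii) *A compact semialgebraic set is the image, under a real analytic map, of a compact real analytic manifold of the same dimension.*

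iv) *If $f$ is smooth on an interval and $|f^{(j)}|\ge c$ there, with $j\ge1$, then $\{|f|\le\tau\}$ has measure at most $K_j(\tau/c)^{1/j}$.*

*Proof.* For (i) see [19]; the second assertion follows by adding to $T$ the normal cone operator of $C$. Item (ii) follows from Frostman's lemma [15, Theorem 8.8]. Item (iii) is a case of [5, Theorem 0.1]. For (iv) see [7]. □

The next lemma takes the place of smoothness of the boundary.

**Lemma 2.4.** *Let $A$ be a nonempty compact convex subset of a Euclidean affine space of dimension $q\in\{2,3\}$. There is a finite measure $m_A$ on $A$ such that every affine $f$ with Lipschitz constant at most $R$ and $\min_Af=0$ satisfies*

$$m_A\{f\le\tau\}\ge(\tau/R)^{(q-1)/2}\qquad(0<\tau\le R).$$

*Proof.* Let $P$ be the projection onto $A$, and let $m_A$ be the image under $P$ of Lebesgue measure on $\{p:\operatorname{dist}(p,A)\le3\}$. Write $f(a)=\kappa\langle u,a_0-a\rangle$, with $a_0\in A$, $\|u\|=1$ and $0\le\kappa\le R$.

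Consider the cylinder of points $p=a_0+tu+\xi$ with $1\le t\le2$, $\xi\perp u$ and $\|\xi\|^2\le\tau/R$. Put $b=P(p)-a_0$. The inequality $\langle p-P(p),a_0-P(p)\rangle\le0$ gives

$$-t\langle u,b\rangle\le\langle\xi,b\rangle-\|b\|^2\le\|\xi\|^2.$$

Hence $f(P(p))\le\tau$ on the cylinder, whose volume is at least $(\tau/R)^{(q-1)/2}$. □

## 3 A proximal-like algorithm

Fix $\nu>0$, a measure $m$ and a sequence $\{\lambda_k\}\subset[\bar\lambda,\infty)$, with $\bar\lambda>0$. For $z\in\operatorname{int}C$ and $y\in C$ define

$$d_m(y,z)=\frac\nu2\|y-z\|^2+\int\ell_a(z)\,\varphi\!\left(\frac{\ell_a(y)}{\ell_a(z)}\right)dm(a),$$

where $\varphi(0)=+\infty$. With this choice, (1) becomes the following semi-infinite logarithmic barrier method.

**Algorithm SILB**

*Initialization:* Choose $y^0\in\operatorname{int}C$.

*Step 1:* Find $y^k\in\operatorname{int}C$ and $v^k\in T(y^k)$ such that

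$$\lambda_kv^k+\nu(y^k-y^{k-1})-\int\left(1-\frac{\ell_a(y^{k-1})}{\ell_a(y^k)}\right)a\,dm(a)=0.\tag{3}$$

*Step 2:* Set $x^k=\sum_{j=1}^k\lambda_jy^j\big/\sum_{j=1}^k\lambda_j$.

We call $\{y^k\}$ the proximal sequence and $\{x^k\}$ the ergodic sequence. If $C$ is the orthant, with the origin moved to $(1,\dots,1)$, and $m$ gives mass $\mu$ to each coordinate inequality, this is Algorithm EPNLC of [10].

The function $d_m$ may be finite on $\partial C$. What matters is the divergence of its gradient, and this is governed by the potential.

**Theorem 3.1.** *If $m$ is penalizing, $T$ is maximal monotone and $D(T)\cap\operatorname{int}C\neq\emptyset$, then Step 1 always has a unique solution. If $m$ is not penalizing, then for any $y^0$ and $\lambda_1$ there is a strongly convex quadratic function whose gradient $T$ makes the first step unsolvable.*

*Proof.* Let $z=y^{k-1}$ and $f=d_m(\cdot,z)$, extended by $+\infty$ outside $C$. This function is strongly convex, differentiable on $\operatorname{int}C$, and closed by Fatou's lemma. By Proposition 2.3(i), the strongly monotone operator $\lambda_kT+\partial f$ is maximal, so it has exactly one zero. Step 1 is solvable if and only if that zero is interior.

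For $y\in\operatorname{int}C$ we have

$$\langle\nabla f(y),y-z\rangle=\nu\|y-z\|^2+\int\frac{(\ell_a(y)-\ell_a(z))^2}{\ell_a(y)}\,dm\ge c\,U_m(y)-K,$$

with constants depending on $z$. If $m$ is penalizing, Fatou's lemma shows that this tends to $+\infty$ as $y\to x\in\partial C$. A subgradient of $f$ at $x$ would bound it on the segment $[z,x)$, by monotonicity of $\partial f$. Thus $\partial f(x)=\emptyset$, and the zero is interior.

Suppose instead that $U_m(x)<\infty$ for some $x\in\partial C$, and take $k=1$. Then

$$w=\nu(x-z)-\int\big(1-\ell_a(z)/\ell_a(x)\big)a\,dm$$

is well defined. Integrating the gradient inequalities of the integrands gives $w\in\partial f(x)$. For $T(y)=y-x-w/\lambda_1$, the unique zero is the boundary point $x$. □

## 4 Existence of penalizing measures

We start with an exact criterion, analogous to Evans' theorem in potential theory [9].

**Proposition 4.1.** *The set $C$ admits a penalizing measure if and only if no compactly supported probability measure $\varrho$ on $\partial C$ satisfies*
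$$\sup_{a\in C^\circ}\int\ell_a(x)^{-1}d\varrho(x)<\infty.$$

*Proof.* If such a $\varrho$ exists, then $\int U_m\,d\varrho<\infty$ for every $m$.

Suppose that none exists, and take $j$ with $X_j=\partial C\cap B_j\neq\emptyset$. Consider the finitely supported probability measures on $\bigcup_{0<t<1}tC^\circ$. Their potentials form a convex set of continuous functions on $X_j$. If this set missed the open convex set $\{f:f>2^j\}$, the Hahn–Banach theorem would give a probability measure $\varrho$ on $X_j$ with $\int\ell_{ta}^{-1}d\varrho\le2^j$ for all $a\in C^\circ$ and $0<t<1$. Letting $t\to1$ and using Fatou's lemma contradicts our assumption.

Hence there are probability measures $\pi_j$ with $U_{\pi_j}>2^j$ on $X_j$. The measure $\sum_j2^{-j}\pi_j$ is penalizing. □

For convergence we also need regularity. For a measure $\pi$ on $C^\circ$, put

$$\Gamma_R(\pi)=\sup_{y\in C\cap B_R}\int\Big(1+\ln^+\frac1{\ell_a(y)}\Big)d\pi(a).$$

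Let $\pi^\varepsilon$ be the image of $\pi$ under $a\mapsto(1-\varepsilon)a$. This operation replaces $\ell_a$ by $\varepsilon+(1-\varepsilon)\ell_a$, which on $C$ lies between $\max\{\varepsilon,\min\{\ell_a,1\}\}$ and $\varepsilon+\ell_a$.

**Lemma 4.2.** *Suppose that for all $R\ge1$ and $\eta>0$ there is a measure $\pi$, carried by $(1-\varepsilon)C^\circ$ for some $\varepsilon\in(0,1)$, with $\Gamma_R(\pi)\le\eta$ and $U_\pi\ge1$ on $\partial C\cap B_R$. Then $C$ admits a regular penalizing measure.*

*Proof.* Let $\pi_j$ correspond to $R=j$ and $\eta=2^{-j}$. Then $m=\sum_j\pi_j$ is finite and penalizing.

Fix $R$ and an integer $N\ge R$, and let $y$ range over $C\cap B_R$. The values $\ell_a(y)$ are bounded above, and they are bounded away from zero on the supports of $\pi_1,\dots,\pi_N$. The remaining terms contribute at most $2^{-N}$ to $\int\ln^+(1/\ell_a(y))\,dm$. Thus the functions $\ln\ell_a(y)$ are uniformly integrable. Since $\int\ell_a(y)\,dm$ lies between positive constants, $m$ is regular, with a single summand. □

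**Theorem 4.3.** *If $n\le3$, then $C$ admits a regular penalizing measure.*

*Proof.* We verify the hypothesis of Lemma 4.2. Fix $R\ge1$ and $\eta>0$, and let $X=\partial C\cap B_R$. Regard $\mathbb R^n$ as a subspace of $\mathbb R^3$ and apply Lemma 2.4 to $C^\circ$ with $q=3$. The resulting measure $m^*$ satisfies

$$m^*\{a:\ell_a(x)\le\tau\}\ge\tau/R\qquad(x\in X,\ 0<\tau\le R).\tag{4}$$

This already makes its potential infinite on $X$. To control $\Gamma_R$, we must treat separately the faces of $C^\circ$ which carry much mass.

Starting from $m^*$, remove the mass of a face $F(y)$, with $y\in C\cap B_R$, whenever its remaining mass is at least $\eta$. The process stops after finitely many faces $F_1,\dots,F_N$. The remaining measure $m'$ satisfies $m'(F(y))<\eta$ for all $y\in C\cap B_R$. Consequently there is $\tau_1>0$ such that

$$m'\{a:\ell_a(y)\le\tau_1\}\le\eta\qquad(y\in C\cap B_R).\tag{5}$$

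Indeed, if (5) failed for $\tau_j\to0$ and $y_j\to y$, then $m'\{\ell_a(y)\le\tau\}\ge\eta$ for every $\tau>0$, and so $m'(F(y))\ge\eta$.

Let $X_0$ be the set of $x\in X$ for which $F(x)$ meets some $F_i$. Each $F_i$ lies in a plane. By Lemma 2.4 with $q=2$, the measure $m''=\sum_im_{F_i}$ satisfies $m''\{\ell_a(x)\le\varepsilon\}\ge\sqrt{\varepsilon/R}$ for $x\in X_0$. Hence, for small $\varepsilon$,

$$U_{(m'')^\varepsilon}\ge\frac1{2\sqrt{R\varepsilon}}\ \text{ on }X_0,\qquad\Gamma_R\big((m'')^\varepsilon\big)\le K\ln\frac1\varepsilon.$$

For $\varepsilon$ small enough, some multiple $\pi''$ of $(m'')^\varepsilon$ therefore has $\Gamma_R(\pi'')\le\eta$ and $U_{\pi''}>1$ on $X_0$.

The potential $U_{\pi''}$ is continuous, so $X_1=\{x\in X:U_{\pi''}(x)\le1\}$ is compact and disjoint from $X_0$. There is thus $\tau_0\in(0,R]$ with $\ell_a(x)>\tau_0$ for all $x\in X_1$ and $a\in\bigcup_iF_i$. It follows that (4) holds with $m'$ in place of $m^*$ when $x\in X_1$ and $\tau\le\tau_0$. For $x\in X_1$ and small $\delta>0$,

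$$U_{(m')^\delta}(x)\ge\int\frac{dm'}{\delta+\ell_a(x)}\ge\frac1R\int_0^{\tau_0}\frac{\tau\,d\tau}{(\delta+\tau)^2}\ge\frac1R\ln\frac1\delta-K.$$

On the other hand, (5) gives $\Gamma_R((m')^\delta)\le\eta\ln(1/\delta)+K$. Neither constant $K$ depends on $\delta$. So, for $\delta$ small enough, the measure
$$\pi'=\frac{2R}{\ln(1/\delta)}(m')^\delta$$
has potential at least one on $X_1$, and $\Gamma_R(\pi')\le3R\eta$.

Finally, $\pi=\pi'+\pi''$ has potential at least one on $X$, and $\Gamma_R(\pi)\le(3R+1)\eta$. Since $\eta$ is arbitrary, Lemma 4.2 applies. □

We turn to the obstruction. Let $Q$ be the set of nonzero points of $C^\circ$ which are farthest, in $C^\circ$, from some point of $\mathbb R^n$. This set is $\sigma$-compact. A point $a\in C^\circ$ is farthest from $a-u$ precisely when

$$2\langle u,a-b\rangle\ge\|a-b\|^2\qquad\text{for all }b\in C^\circ.\tag{6}$$

**Theorem 4.4.** *If $Q$ has Hausdorff dimension greater than two, then $C$ admits no penalizing measure. This is the case when $n\ge4$, $C$ is bounded, and every boundary point lies on a ball contained in $C$. In particular, it is the case for all convex bodies with $C^{1,1}$ boundary in these dimensions.*

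*Proof.* Let $m$ be any finite measure. By Proposition 2.3(ii) and Fubini's theorem, there is $a\in Q$ with $\int\|a-b\|^{-2}dm(b)<\infty$. Take $u$ as in (6). The choice $b=0$ gives $\langle u,a\rangle>0$. The point $x=u/\langle u,a\rangle$ then satisfies

$$\ell_a(x)=0,\qquad\ell_b(x)\ge c\|a-b\|^2\quad(b\in C^\circ).$$

Thus $x\in\partial C$ and $U_m(x)<\infty$.

For the second assertion it suffices to show that $\partial C^\circ\subset Q$. Let $a\in\partial C^\circ$. Since $C$ is bounded, $a\neq0$ and $\ell_a(x)=0$ for some $x\in\partial C$. An inscribed ball of radius $t$ through $x$ has center $x-ta/\|a\|$. Write $b\in C^\circ$ as $b=\beta a+b^\perp$, with $b^\perp\perp a$. Nonnegativity of $\ell_b$ on the ball gives

$$\ell_b(x)\ge t(\|b\|-\beta\|a\|)\ge c\|b^\perp\|^2.$$

Also $1-\beta=\ell_b(x)+\langle b^\perp,x\rangle$, and $\ell_b(x)$ is bounded. Hence $\|a-b\|^2\le K\ell_b(x)=K\langle x,a-b\rangle$, which is (6). □

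For semialgebraic sets this obstruction is the only one. We first deal with analytic families of inequalities.

**Proposition 4.5.** *Let $N$ be a compact real analytic manifold of dimension at most two, and let $\gamma:N\to C^\circ$ be analytic. Suppose that $\gamma(N)$ meets $F(x)$ for every $x\in\partial C$. Then the image under $\gamma$ of a measure with smooth positive density is penalizing and regular.*

*Proof.* For $x\in\partial C$, the function $f(t)=\ell_{\gamma(t)}(x)$ is smooth and nonnegative, and vanishes at some $t_0$. So $f(t)\le K\|t-t_0\|^2$ in a chart, and $\int1/f=\infty$ because the dimension is at most two.

For regularity, take one summand $m_i$ for each connected component $N_i$. Let $V$ be the finite-dimensional space of functions on $N_i$ spanned by $1$ and the coordinates of $\gamma$. The functions $\ell_{\gamma(\cdot)}(y)/s_i(y)$ belong to the unit sphere $\Sigma$ of $V$ in the $L^1$ norm. This sphere is compact, and its elements are uniformly bounded.

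Let $(f_0,t_0)\in\Sigma\times N_i$. By analyticity, some directional derivative of $f_0$, of some order $j\ge0$, is nonzero at $t_0$ in a chart. That derivative stays away from zero for $(f,t)$ near $(f_0,t_0)$. Proposition 2.3(iv), Fubini's theorem and a finite cover of $\Sigma\times N_i$ give $K,\theta>0$ such that $\{|f|\le\tau\}$ has measure at most $K\tau^\theta$ for all $f\in\Sigma$. This implies uniform integrability of $\ln|f|$. □

**Theorem 4.6.** *For semialgebraic $C$, the following are equivalent:*

i) *$C$ admits a penalizing measure;*

ii) *$\dim\operatorname{ext}C^\circ\le2$;*

iii) *$C$ admits a regular penalizing measure.*

*Proof.* The sets $Q$ and $\operatorname{ext}C^\circ$ are semialgebraic by the Tarski–Seidenberg theorem. The dimension of a semialgebraic set equals its Hausdorff dimension, and is unchanged by taking the closure.

Assume (i). Then $A=\overline Q\cup\{0\}$ has dimension at most two, by Theorem 4.4. We argue as Straszewicz [22]. For $u\neq0$, the points of $C^\circ$ farthest from $-tu$ accumulate, as $t\to\infty$, at maximizers of $\langle u,\cdot\rangle$ on $C^\circ$. So $A$ and $C^\circ$ have the same support function. Therefore $C^\circ=\operatorname{conv}A$ and $\operatorname{ext}C^\circ\subset A$, which gives (ii).

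Assume (ii). Each nonempty face $F(x)$ contains an extreme point of $C^\circ$. Applying Proposition 2.3(iii) to the closure of $\operatorname{ext}C^\circ$, and then Proposition 4.5, we obtain (iii). Clearly (iii) implies (i). □

For a cone, condition (ii) says that the extreme rays of the dual cone form a family of dimension at most two. This gives the following examples.

| Set | A penalizing measure exists if and only if |
|---|---|
| Euclidean ball in $\mathbb R^n$ | $n\le3$ |
| Second order cone in $\mathbb R^n$ | $n\le4$ |
| Real positive semidefinite $p\times p$ matrices | $p\le3$ |
| Nonnegative forms of a given positive even degree in $p$ variables | $p\le3$ |

**Remark 4.7.** Semialgebraicity cannot be dropped from Theorem 4.6. Consider the convex bodies containing $0$ in their interior, with the Hausdorff metric, and write $\Gamma_\infty$ for the supremum over all of $C$. Let $\mathcal O_j$ consist of those having a finitely supported measure $\pi$ on $\operatorname{int}C^\circ$ with $\Gamma_\infty(\pi)<1/j$ and $U_\pi>1$ on $\partial C$.

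This set is open. It contains all polytopes: if $\pi$ counts the facets, then $U_{\pi^\varepsilon}\ge1/\varepsilon$ on the boundary, while $\Gamma_\infty(\pi^\varepsilon)=O(\ln(1/\varepsilon))$. By Lemma 4.2, a Baire-typical body in any dimension admits a regular penalizing measure. Such a body has a $C^1$ boundary [12], so that $\operatorname{ext}C^\circ=\partial C^\circ$ has dimension $n-1$.

## 5 Convergence analysis

From now on we assume:

**(A)** $T$ is maximal monotone, $D(T)\cap\operatorname{int}C\neq\emptyset$, and $\mathrm{VIP}(T,C)$ has solutions.

Let $m$ be penalizing. For $x\in C$ and $y\in\operatorname{int}C$ define, with $0\ln0=0$,

$$E(x,y)=\frac\nu2\|x-y\|^2+\int\left[\ell_a(x)\ln\frac{\ell_a(x)}{\ell_a(y)}-\ell_a(x)+\ell_a(y)\right]dm\ \ge\ \frac\nu2\|x-y\|^2.$$

The next estimate is the integrated form of Proposition 4.2(i) in [10].

**Proposition 5.1.** *For all $x\in C$,*

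$$E(x,y^{k-1})-E(x,y^k)\ge\lambda_k\langle v^k,y^k-x\rangle+\frac\nu2\|y^k-y^{k-1}\|^2.\tag{7}$$

*For every solution $x^*$, the sequence $\{E(x^*,y^k)\}$ is nonincreasing. Moreover, $\{y^k\}$ is bounded and $y^k-y^{k-1}\to0$.*

*Proof.* Put $\rho_a^k=\ell_a(y^{k-1})/\ell_a(y^k)$. Taking the inner product of (3) with $x-y^k$ gives

$$\lambda_k\langle v^k,y^k-x\rangle=\nu\langle y^k-y^{k-1},x-y^k\rangle+\int(1-\rho^k_a)\ell_a(x)\,dm-\int\big[\ell_a(y^k)-\ell_a(y^{k-1})\big]dm.\tag{8}$$

If on the right we replace $1-\rho_a^k$ by $-\ln\rho_a^k$ and add $\frac\nu2\|y^k-y^{k-1}\|^2$, we obtain the left side of (7). Since $1-\rho\le-\ln\rho$, (7) follows.

For a solution $x^*$, monotonicity gives $\langle v^k,y^k-x^*\rangle\ge0$. The remaining assertions follow from (7) and its sum over $k$. □

**Lemma 5.2.** *Let $m$ be regular, let $\bar y\in C$, and let $y\to\bar y$ within $\operatorname{int}C$. If $s_i(\bar y)>0$, then $\ln\ell_a(y)\to\ln\ell_a(\bar y)$ in $L^1(m_i)$. Moreover, $E(\bar y,y)\to0$.*

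*Proof.* If $s_i(\bar y)>0$, the functions $\ln\ell_a(y)$ are uniformly $m_i$-integrable for $y$ near $\bar y$. Their pointwise limit is finite almost everywhere by Fatou's lemma, so Vitali's theorem gives convergence in $L^1(m_i)$. Hence the contribution of $m_i$ to $E(\bar y,y)$ tends to zero.

If $s_i(\bar y)=0$, then $\ell_a(\bar y)=0$ for $m_i$-almost every $a$. The contribution of $m_i$ is then $s_i(y)$, which also tends to zero. □

We come to the convergence theorem. The idea is that, near a cluster point which is not a solution, a bounded quantity grows geometrically. The same quantity controls the increase of $E$, and this prevents the sequence from leaving.

**Theorem 5.3.** *Assume (A), and let $m$ be penalizing and regular. Then the sequences $\{y^k\}$ and $\{x^k\}$ generated by Algorithm SILB converge to the same solution of $\mathrm{VIP}(T,C)$.*

*Proof.* Let $\bar y$ be a cluster point of $\{y^k\}$, and let $J=\{i:s_i(\bar y)=0\}$. For $x\in C$ and $I\subset J$ put

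$$\Psi_{x,I}(y)=\sum_{i\in I}\int\ell_a(x)\ln\ell_a(y)\,dm_i.$$

In (8), use $1-\rho\le1$ for the summands with $i\in J\setminus I$, and $1-\rho\le-\ln\rho$ for all the others. By monotonicity, every $(x,v)\in G_C$ satisfies

$$\lambda_k\langle v,y^k-x\rangle\le\Psi_{x,I}(y^k)-\Psi_{x,I}(y^{k-1})+\sum_{i\in J\setminus I}s_i(x)+e_x(y^k,y^{k-1}),\tag{9}$$

where

$$e_x(y,z)=\nu\langle y-z,x-y\rangle-\int[\ell_a(y)-\ell_a(z)]\,dm+\sum_{i\notin J}\int\ell_a(x)\ln\frac{\ell_a(y)}{\ell_a(z)}\,dm_i.$$

By Lemma 5.2, $e_x(y,z)\to0$ as $y,z\to\bar y$.

Call a set $I\subset J$ *stable* if

$$\bar\lambda\langle v,\bar y-x\rangle\le\sum_{i\in J\setminus I}s_i(x)\qquad\text{for all }(x,v)\in G_C.\tag{10}$$

If $J$ is stable, then $\bar y$ is a solution, by Proposition 2.3(i). Suppose, for a contradiction, that $J$ is unstable.

*Step 1: geometric growth.* For each unstable $I$, fix a pair $(x_I,v_I)$ violating (10), and write $\Psi_I=\Psi_{x_I,I}$. Given $r>0$, let $B=\{y\in\operatorname{int}C:\|y-\bar y\|\le2r\}$. Call an index $k$ *near* if $y^{k-1},y^k\in B$. Near indices exist for every $r$, because $y^k-y^{k-1}\to0$.

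There are finitely many sets $I$, and $\lambda_k\ge\bar\lambda$. Hence (9) gives $r,\beta>0$ such that

$$\Psi_I(y^k)-\Psi_I(y^{k-1})\ge\beta\qquad\text{for all unstable }I\text{ and all near }k.\tag{11}$$

In particular $\Psi_I\not\equiv0$, so that $\omega_I:=\sum_{i\in I}s_i(x_I)>0$. It follows that the empty set is stable.

Next apply (9) with $I=\emptyset$ and $(x,v)=(x_J,v_J)$, for which $\langle v_J,\bar y-x_J\rangle>0$. After reducing $r$, we obtain

$$\lambda_k\le K\qquad\text{for all near }k.\tag{12}$$

Define $W_I=\exp(\Psi_I/\omega_I)$, and let $W$ be the sum of the $W_I$ over the unstable sets. This function is positive and bounded on $B$. By (11), there is $\theta>1$ with

$$W(y^k)\ge\theta W(y^{k-1})\qquad\text{for all near }k.\tag{13}$$

Regularity gives $\Psi_I(y)\ge\sum_{i\in I}s_i(x_I)\ln s_i(y)-K$ on $B$. Consequently,

$$W(y)\ge c\min_{i\in I}s_i(y)\qquad(y\in B,\ I\text{ unstable}).\tag{14}$$

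*Step 2: control of $E$.* Fix a near index $k$. Starting from the empty set, add the elements of $J$ one at a time, in nonincreasing order of $s_i(y^k)$. The first set is stable and the last is not. So some stable set $I$ is followed by an unstable set $I'=I\cup\{j\}$.

Apply (10) to $I$ with $(x,v)=(y^k,v^k)$, and then apply (14) to $I'$:

$$\bar\lambda\langle v^k,\bar y-y^k\rangle\le\sum_{i\in J\setminus I}s_i(y^k)\le|J|\,s_j(y^k)=|J|\min_{i\in I'}s_i(y^k)\le KW(y^k).$$

Combining this with (7), (12) and (13), we find a constant $K_1$ such that

$$E(\bar y,y^k)-E(\bar y,y^{k-1})\le K_1\big[W(y^k)-W(y^{k-1})\big]\qquad\text{for all near }k.\tag{15}$$

*Step 3: the sequence cannot leave.* Let $\mathcal K=\{k:\|y^k-\bar y\|\le3r/2\}$. For any fixed $N$ and all large $k\in\mathcal K$, the indices $k+1,\dots,k+N$ are near. Then (13) gives $W(y^k)\le\theta^{-N}\sup_BW$. Hence $W(y^k)\to0$ along $\mathcal K$.

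Using Lemma 5.2, choose $k_0$ such that:

- $E(\bar y,y^{k_0})<\nu r^2/4$;
- $\|y^k-y^{k-1}\|\le r/2$ for all $k>k_0$;
- $K_1W(y^k)<\nu r^2/4$ for all $k>k_0$ in $\mathcal K$.

We claim that $\|y^k-\bar y\|<r$ for all $k\ge k_0$. This holds for $k_0$. If it holds for $k_0,\dots,k-1$, then $k\in\mathcal K$ and the indices $k_0+1,\dots,k$ are near. Summing (15),

$$\frac\nu2\|y^k-\bar y\|^2\le E(\bar y,y^k)\le E(\bar y,y^{k_0})+K_1W(y^k)<\frac\nu2r^2,$$

which proves the claim. Thus every $k>k_0$ is near, and (13) contradicts the boundedness of $W$ on $B$.

We conclude that $\bar y$ is a solution. So $E(\bar y,y^k)$ is nonincreasing, and by Lemma 5.2 it tends to zero along a subsequence. Therefore $y^k\to\bar y$. Since $\sum_k\lambda_k=\infty$, also $x^k\to\bar y$. □

**Corollary 5.4.**

i) *Suppose that $n\le3$, or that $C$ is semialgebraic with $\dim\operatorname{ext}C^\circ\le2$. There is a measure, depending only on $C$, for which Algorithm SILB is well defined and converges to a solution for every $T$ satisfying (A).*

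ii) *Under (A), the proximal and ergodic sequences of Algorithm EPNLC in [10] converge to the same solution of the complementarity problem.*

*Proof.* For (i), combine Theorems 3.1, 4.3, 4.6 and 5.3. In (ii) the measure is finitely supported and penalizing, so Theorem 5.3 applies. □

## 6 Curved constraints

Theorem 4.4 excludes all smooth bodies in dimension four or more. We show that the obstruction comes from using half-spaces.

Let $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ denote the Bregman distance. For
$$h=\frac\nu2\|\cdot\|^2+\int(\ell_a\ln\ell_a-\ell_a)\,dm$$
we have $E=D_h$ and $d_m(y,z)=D_h(z,y)$. Thus Step 1 is a *right* Bregman proximal step, in the terminology of [4] and [16]. We keep this structure and replace the $\ell_a$ by smoothed concave slacks. Kernels built from nonlinear slacks appear in [1] and [11]; here we also need $D_h$ to be convex in its second argument.

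**Theorem 6.1.** *Let $C=\{x:g_i(x)\le0,\ 1\le i\le p\}$ be compact. Suppose that each $g_i:\mathbb R^n\to\mathbb R$ is convex, that $g_i(0)<0$, and that $\nabla g_i$ is locally Hölder continuous with exponent $\alpha\in(1/2,1]$. Then there is a convex $h\in C^1(C)\cap C^2(\operatorname{int}C)$ with the following property. For every $T$ satisfying (A) and every $y^0\in\operatorname{int}C$, iteration (1) with $d(y,z)=D_h(z,y)$ generates a unique sequence in $\operatorname{int}C$, and this sequence converges to a solution.*

*Proof.* Fix $g=g_i$, scaled so that $-g\le1/2$ on $C$. Let $g_r$ be its convolution with a nonnegative even mollifier of small radius $r$. On the unit neighbourhood of $C$,

$$0\le g_r-g\le\varepsilon_r:=K_0r^{1+\alpha},\qquad\|\nabla g_r\|\le K,\qquad\|\nabla^2g_r\|+\|\nabla^3g_r\|\le Kr^{\alpha-2}.$$

The function $w=2\varepsilon_r-g_r$ is concave, and $\varepsilon_r-g\le w\le2\varepsilon_r-g\le1$ on $C$. Put $h_{i,r}=w\ln w-w$. On $C$,

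$$\nabla^2h_{i,r}\succeq\frac{\nabla w\nabla w^{\top}}w,\qquad|h_{i,r}|+\|\nabla h_{i,r}\|\le K\ln\frac1r.\tag{16}$$

For $x,y\in C$ we have $D_{h_{i,r}}(x,y)=h_{i,r}(x)+w(y)-q(y)\ln w(y)$, where
$$q(y)=w(y)+\langle\nabla w(y),x-y\rangle.$$
By concavity, $q\ge w(x)>0$ on all of $\mathbb R^n$.

Let primes denote derivatives in $y$ along a unit direction, and put $\xi=w'/w$. Then

$$D_{h_{i,r}}(x,\cdot)''=w''-q''\ln w+(q\xi^2-2q'\xi)-\frac{qw''}w\ \ge\ w''-q''\ln w-\frac{(q')^2}q.$$

On the unit neighbourhood of $C$, both $q$ and $|q''|$ are at most $M=Kr^{\alpha-2}$. Hence $0\le q-t|q'|+Mt^2/2$ at $y$, for $0\le t\le1$. The choice $t=\sqrt{q/M}$ gives $(q')^2\le3Mq$. Therefore

$$D_{h_{i,r}}(x,\cdot)''\ge-Kr^{\alpha-2}\ln(1/r)\qquad\text{on }C.\tag{17}$$

Now let $r_j=2^{-j}$ and define

$$h=\frac\nu2\|\cdot\|^2+\sum_{i=1}^p\sum_{j\ge j_0}r_j^{3/2}h_{i,r_j}.$$

The series converges in $C^1(C)$ by (16). It converges locally in $C^2(\operatorname{int}C)$ because $w\ge-g$ and $\sum_jr_j^{\alpha-1/2}<\infty$. In particular, $D_h$ is uniformly continuous on $C\times C$. By (17), for $j_0$ large, every $D_h(x,\cdot)$ is strongly convex with modulus $\nu/2$.

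The gradient of $D_h(z,\cdot)$ at $y$ is $\nabla^2h(y)(y-z)$. Let $z\in\operatorname{int}C$, so that all $g_i(z)<0$, and let $y$ tend to a boundary point at which $g_i$ vanishes. Since $\langle\nabla w(y),z-y\rangle\ge w(z)-w(y)$, (16) gives, for every large $j$,

$$\liminf\,\langle\nabla^2h(y)(y-z),y-z\rangle\ge r_j^{3/2}\,\frac{(|g_i(z)|-\varepsilon_{r_j})^2}{2\varepsilon_{r_j}}.$$

The right side tends to infinity with $j$, because $\alpha>1/2$. As in Theorem 3.1, each step has a unique interior solution.

Let $v^k\in T(y^k)$ be the vector selected in (1). Strong convexity yields

$$D_h(x,y^{k-1})-D_h(x,y^k)\ge\lambda_k\langle v^k,y^k-x\rangle+\frac\nu4\|y^k-y^{k-1}\|^2\qquad(x\in C).$$

Taking for $x$ a solution, we get $y^k-y^{k-1}\to0$. By uniform continuity, the left side then tends to zero for every $x$. So any cluster point $\bar y$ satisfies $\langle v,\bar y-x\rangle\le0$ on $G_C$, and is a solution. Finally, $D_h(\bar y,y^k)$ is nonincreasing and tends to zero along a subsequence, so $y^k\to\bar y$. □

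**Remark 6.2.** One might try to avoid Theorem 4.4 by using a more singular scalar regularization $\delta(t,s)$. The usual convergence estimate forbids this. Suppose that
$$(r-t)\,\delta'(t,s)\le V(r,s)-V(r,t)$$
for all $r\ge0$ and $s,t>0$, with $V$ finite and nonnegative. Taking $r=0$ gives $-\delta'(t,s)\le V(0,s)/t$. So the logarithm already has the strongest admissible order of singularity.

**Remark 6.3.** Theorems 4.3, 4.6 and 6.1 are existence results. Evaluating their barriers involves an integral or a series, and we make no claim about its cost.

**Remark 6.4.** Two questions remain open. We do not know whether Theorem 5.3 holds for penalizing measures which are not regular. Nor do we know whether, for $n\ge4$, the conclusion of Theorem 6.1 holds for every convex body.
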